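# Covering rule sets by Sugeno integrals: the limits of polynomial-time algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotonic classifier given by $m$ selection rules can be rewritten as a maximum of Sugeno Utility Functionals (SUFs). Brabant, Couceiro, Dubois, Prade and Rico reduce the number of SUFs with a greedy heuristic, and leave the complexity of minimizing it open. Suppose that $q\ge2$ SUFs suffice, where $q$ is fixed and the numbers of attributes and classes are part of the input. We give a polynomial-time algorithm that uses $O(m^{1-1/(2q-1)})$ SUFs. Conversely, if $q\ge3$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can guarantee $m^{(q-2)/(q+C)}$ SUFs, where $C$ is an absolute constant, even for three-valued attributes. Under this assumption the best exponent is therefore $1-\Theta(1/q)$. For $q=2$, guaranteeing any constant number of SUFs is NP-hard. For two-class datasets with $m$ observations, it is NP-hard to distinguish those interpolated by one SUF from those that need $m-m^\varepsilon$.

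*Keywords:* Monotonic classification, decision rules, Sugeno integral, SUF-cover, hardness of approximation

## 1. Introduction

In monotonic classification, attributes and classes are ordered, and improving an object must never lower its class. Such classifiers are naturally described by selection rules, which guarantee a class to every object that reaches certain thresholds. Since rule sets can be long, one looks for shorter expressions of the same function.

One candidate is the Sugeno Utility Functional (SUF), a Sugeno integral applied to rescaled attribute values [13]. A single SUF can stand for many rules, and every aggregation function on finite scales is a maximum of SUFs [5]. Brabant et al. [4] therefore pose the *minimal SUF-cover problem*: express a given rule set with as few SUFs as possible. They show how to test whether one SUF is enough, and leave open whether the general problem is NP-hard. They also prove that their greedy algorithm is optimal for some ordering of the rules, and use random orderings to estimate the optimum.

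In this paper we ask how far that algorithm can be improved. NP-hardness follows from an easy encoding of graph coloring. However, the hard instances for approximate coloring [20] have very large optima, and a cover is only readable if it is small. The relevant question is what can be found when a cover of *constant* size $q$ exists. Recent results on graphs [11, 16] rule out covers of constant size for $q\ge3$, but they leave room for covers of size $m^\varepsilon$, where $m$ is the number of rules.

Our main result is that the best guarantee is $m^{1-\Theta(1/q)}$, when the numbers of attributes and classes are part of the input. The lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, that is, that satisfiability has no randomized polynomial-time algorithm. It is a positive power of $m$ already for $q=3$. We know of no such bound for graphs, and for 3-colorable graphs the opposite has been conjectured [7]. Our proof uses a feature of SUFs that graphs lack: whether some rules can be merged depends on the rules left outside the group. The first section of the Appendix reviews related results and the techniques that we borrow.

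Section 2 characterizes the groups of rules that can be merged. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 shows that interpolating a dataset is harder still. The longer proofs are in the Appendix, and Table 1 lists the main notation.

| Section | Symbols | Meaning |
|---|---|---|
| 2 | $R$, $m$, $f_R$ | rule set, its size, its classifier |
| 2 | $\sigma(R)$ | least number of SUFs with maximum $f_R$ |
| 2 | $W(u,v)$, $B(a,u)$ | witnesses, blockers |
| 4 | $V$, $H$ | items, helpers |
| 4 | $H_v$, $K_h$ | helpers of $v$, items that can block $h$ |

Table 1: Main notation. Logarithms are in base 2, except for $\ln$.

## 2. Rule sets and their SUF-covers

### 2.1. Definitions

We follow [4], but write the classes as integers, $L=\{0,\dots,\ell\}$. Let $\mathbf X=X_1\times\dots\times X_n$, where each $X_i$ is a finite chain with bounds $0<\top$.

A *rule* $r=(\boldsymbol\alpha^r\to\delta^r)$ defines the function $f_r$ that equals $\delta^r$ if $\mathbf x\ge\boldsymbol\alpha^r$, and $0$ otherwise. Its *active* attributes form the set $A^r=\{i\mid\alpha_i^r>0\}$. A rule set $R$ defines $f_R=\bigvee_{r\in R}f_r$.

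Throughout, $R$ has $m$ rules and is *non-redundant*: if $\boldsymbol\alpha^r\le\boldsymbol\alpha^s$ and $\delta^r\ge\delta^s$, then $r=s$. Every rule has $\delta^r\ge1$ and $A^r\neq\emptyset$, and some rule has class $\ell$.

A *SUF* is a function
$$S(\mathbf x)=\bigvee_{I\subseteq[n]}\Big(\mu(I)\wedge\bigwedge_{i\in I}\varphi_i(x_i)\Big),$$
where the capacity $\mu:2^{[n]}\to L$ and the maps $\varphi_i:X_i\to L$ are nondecreasing and preserve both bounds. For $P\subseteq R$, the functional $\mathbb{SUF}(P)$ is given, away from the bounds, by
$$\mu(I)=\bigvee\{\delta^r\mid r\in P,\ A^r\subseteq I\},\qquad \varphi_i(x)=\bigvee\{\delta^r\mid r\in P,\ 0<\alpha_i^r\le x\}.$$
It satisfies $\mathbb{SUF}(P)\ge f_P$. We call $P$ *feasible* if $\mathbb{SUF}(P)\le f_R$. A *SUF-cover* is a cover of $R$ by feasible sets.

**Minimal SUF-cover problem** [4]. *Given $R$, find a SUF-cover with as few sets as possible.*

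### 2.2. Witnesses and blockers

For $u,v,a\in R$ with $\delta^u\le\delta^v$, define
$$W(u,v)=\{a\in R\mid \boldsymbol\alpha^a\le\boldsymbol\alpha^v,\ \delta^a\ge\delta^u\},$$
$$B(a,u)=\{w\in R\mid \delta^w\ge\delta^u,\ \ 0<\alpha_i^w<\alpha_i^a\text{ for some }i\}.$$
We call their elements *witnesses* and *blockers*, respectively. Note that $v\in W(u,v)$, and that $v\notin B(a,u)$ whenever $a\in W(u,v)$.

**Proposition 1.** *For $P\subseteq R$, the following are equivalent.*

1. *$P$ is feasible.*
2. *Some SUF $S$ satisfies $f_P\le S\le f_R$.*
3. *For all $u,v\in P$ with $\delta^u\le\delta^v$, possibly equal, there is $a\in W(u,v)$ with $B(a,u)\cap P=\emptyset$.*

The proof is in the Appendix. It follows that singletons are feasible, that subsets of feasible sets are feasible, and that feasibility can be tested in polynomial time. If $f_R$ is a maximum of SUFs, then each $f_r$ lies below one of them. Hence $\sigma(R)$, the least number of SUFs with maximum $f_R$, is also the least size of a partition of $R$ into feasible sets.

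**Example 1.** Let $u=((1,0,2)\to1)$ and $v=((2,2,0)\to2)$. If $R=\{u,v\}$, then $\{u,v\}$ is not feasible, because its SUF assigns class 1 to $(1,2,0)$. It becomes feasible when $(0,2,0)\to1$ is added to $R$, since this rule is a witness that $u$ does not block. □

## 3. An algorithm with a guarantee

**Proposition 2.** *For every fixed $q\ge2$, there is a deterministic polynomial-time algorithm that, given $R$ with $\sigma(R)\le q$, returns a SUF-cover of size at most $12\,m^{1-1/(2q-1)}$.*

Fix a nonempty set $U\subseteq R$ and an integer $z\ge1$. A subset of $U$ is *small* if it has fewer than $|U|/z^2$ elements. A pair $(u,v)\in U^2$ with $\delta^u\le\delta^v$ is *good* if there is $a\in W(u,v)$ such that $B(a,u)\cap U$ is small and does not contain $u$. Otherwise the pair is *bad*.

Let $G$ be the undirected graph on $U$, possibly with loops, formed by the bad pairs. We call $U$ *sparse* if $G$ has no loop and all its neighborhoods are small. A *branch* of $U$ is a set that is not small and is either a neighborhood in $G$ or of the form $B(a,u)\cap U$. There are at most $m^2+m$ branches.

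**Lemma 3.** *(a) If $U$ is a union of $j$ feasible sets, then $U$ is sparse or some branch is a union of $j-1$ feasible sets.*

*(b) If $U$ is sparse and $|U|\ge z$, a feasible subset of $U$ of size at least $z/4$ can be found in polynomial time.*

*Proof.* (a) Write $U=P_1\cup\dots\cup P_j$ with each $P_i$ feasible. If some branch misses some $P_i$, we are done, so assume that none does. Let $u,v\in P_i$ with $\delta^u\le\delta^v$. Proposition 1 gives $a\in W(u,v)$ such that $B(a,u)$ misses $P_i$. Then $B(a,u)\cap U$ is small and avoids $u$, so $(u,v)$ is good. Thus $G$ has no loop. Moreover, the neighborhood of any $v\in P_i$ misses $P_i$, and is therefore small.

(b) If $z\le4$, take a singleton. Otherwise fix, for each good pair $(u,v)$, a witness $a$ showing that it is good. Call *forbidden* the edges of $G$, and the sets $\{u,v,w\}$ with $(u,v)$ good and $w\in B(a,u)\cap U$. In the latter case $w\notin\{u,v\}$. By Proposition 1, a subset of $U$ that contains no forbidden set is feasible.

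There are at most $\frac32|U|^2/z^2$ forbidden sets of size two, and at most $|U|^3/z^2$ of size three. Keep each element independently with probability $z/(2|U|)$. The number of kept elements minus the number of kept forbidden sets has expectation at least
$$\frac z2-\frac38-\frac z8\ \ge\ \frac z4 .$$
The method of conditional expectations finds a choice that attains this bound. It remains to delete one element from each kept forbidden set. □

**Algorithm 1:** Construction of a SUF-cover, given $R$ with $\sigma(R)\le q$.

```
U ← R
while U is not empty do
    z ← ⌊ |U|^(1/(2q−1)) ⌋
    search U, its branches, their branches, ..., to depth q−1,
        for a sparse set U'
    P ← the feasible subset of U' given by Lemma 3(b)
    output P and remove it from U
```

Witnesses, blockers and feasibility always refer to the original set $R$.

*Proof of Proposition 2.* Branches are nonempty, so by Lemma 3(a) the search finds a sparse set. It examines $m^{O(q)}$ sets, each of size at least $|U|/z^{2q-2}\ge z$. Put $\gamma=1/(2q-1)\le1/3$. Then $|P|\ge z/4\ge|U|^\gamma/8$. Charging $1/|P|$ to each removed rule bounds the number of rounds by
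$$\sum_{j=1}^m8j^{-\gamma}\le\frac{8m^{1-\gamma}}{1-\gamma}\le12m^{1-\gamma}.\qquad\square$$

## 4. Lower bounds for SUF-covers

All rule sets constructed in this section have attribute domains $\{0,1,2\}$.

### 4.1. Two classes

If $\delta^u=\delta^v$, non-redundancy gives $W(u,v)=\{v\}$. So a set of rules of the same class is feasible exactly when any two of them agree on their common active attributes.

**Example 2.** Given a graph, create a rule of class 1 for each vertex, with a private active attribute. For each edge, add an attribute on which one endpoint has threshold 1 and the other has threshold 2. The feasible sets are the independent sets, so $\sigma(R)$ is the chromatic number. □

The minimal SUF-cover problem is therefore NP-hard. By [20], it is even NP-hard to approximate within a factor $m^{1-\varepsilon}$, for every $\varepsilon>0$.

### 4.2. Items and helpers

With more classes we can exploit the effect seen in Example 1. Let $V$ and $H$ be disjoint finite sets, whose elements we call *items* and *helpers*. Suppose that each element $r$ has a class $\delta^r\ge1$, each helper $h$ has a set $K_h\subseteq V$, and each item $v$ has a set $H_v\subseteq H$, such that
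$$h\in H_v\quad\Longrightarrow\quad \delta^h<\delta^v\ \text{ and }\ \delta^w<\delta^v\text{ for all }w\in K_h. \tag{1}$$
We create one attribute and one rule for each element of $V\cup H$, and let $\ell$ be the largest class.

- The rule $h$ has threshold 2 on attribute $h$.
- The rule $v$ has threshold 2 on attribute $v$ and on the attributes in $H_v$. It has threshold 1 on each attribute $h$ with $v\in K_h$.

All other thresholds are 0. By (1), no threshold is defined twice. The only rules whose thresholds lie below $\boldsymbol\alpha^v$ are $v$ and the members of $H_v$. The only such rule for $\boldsymbol\alpha^h$ is $h$. Hence the rule set is non-redundant, again by (1). Moreover,
$$B(h,u)=\{w\in K_h\mid\delta^w\ge\delta^u\},\qquad B(v,u)=\bigcup_{h\in H_v}B(h,u).$$
Write $K(v)=\bigcup_{h\in H_v}K_h$.

**Lemma 4.** *A set $P\subseteq V$ is feasible if and only if, for all $u,v\in P$ with $u\in K(v)$, there is $h\in H_v$ with $\delta^h\ge\delta^u$ and $B(h,u)\cap P=\emptyset$. In that case $P'=P\cup\{h\in H\mid K_h\cap P=\emptyset\}$ is also feasible. In particular, $H$ is feasible.*

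*Proof.* If $u\in K(v)$, then $\delta^u<\delta^v$ and $u\in B(v,u)$. So the witness given by Proposition 1 must lie in $H_v$, and the condition is necessary.

Now assume the condition, and let $u,v\in P'$ with $\delta^u\le\delta^v$. All blockers are items, so we need a witness with no blocker in $P$. If $B(v,u)\cap P=\emptyset$, take $v$ itself. This covers the case $v\in H$.

Otherwise choose $u'\in B(v,u)\cap P$ of least class. The condition for $(u',v)$ gives $h\in H_v$ with $\delta^h\ge\delta^{u'}\ge\delta^u$ and $B(h,u')\cap P=\emptyset$. By the choice of $u'$, every element of $B(h,u)\cap P$ would have class at least $\delta^{u'}$, and so would lie in $B(h,u')$. Thus $B(h,u)\cap P=\emptyset$. This shows that $P'$, and hence $P$, is feasible. Taking $P=\emptyset$ gives the last assertion. □

### 4.3. Two SUFs

The polynomial-time test for a single SUF [4, Corollary 4] has no analogue for two SUFs unless $\mathrm P=\mathrm{NP}$, even in an approximate form.

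**Proposition 5.** *For every fixed $k\ge2$, it is NP-hard to distinguish $\sigma(R)\le2$ from $\sigma(R)>k$, when the numbers of attributes and classes are part of the input.*

*Proof.* Dinur, Regev and Smyth [10] proved that, for every constant $c\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $c$-colorable. Take $c=2^k$, and number the vertices by positive integers.

For each edge $e$ and each $y\in e$, create an item $(y,e)$ of class $2y$. Let $V_y$ be the set of items with first component $y$. For each edge $e=\{y<y'<y''\}$, give the item $(y'',e)$ two new helpers $h,h'$ of class $2y''-1$, with $K_h=V_y$ and $K_{h'}=V_{y'}$. Other items have no helpers. Condition (1) holds.

Given a proper 2-coloring, let $P_j$ be the union of the sets $V_y$ over the vertices of color $j$. If $(y'',e)\in P_j$, then $y$ or $y'$ has the other color, and the corresponding helper satisfies the condition of Lemma 4. Every $K_h$ misses $P_1$ or $P_2$, so the feasible sets $P_1'$ and $P_2'$ cover $R$.

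Conversely, take a partition of $R$ into $k$ feasible sets, and color each vertex $y$ by the set of parts that meet $V_y$. Suppose that $e$ is monochromatic. Then the part containing $(y'',e)$ contains some $u\in V_y$ and some $u'\in V_{y'}$. We have $u\in B(h,u)$ and $u'\in B(h',u)$, contrary to Lemma 4. So the hypergraph is $2^k$-colorable. □

### 4.4. Three or more SUFs

Once the helpers can have a SUF of their own, the gap becomes polynomial.

**Proposition 6.** *There is an absolute constant $C$ with the following property. For every fixed $q\ge3$, a randomized polynomial-time reduction maps each Boolean formula of sufficiently large length $\nu$ to a rule set $R$ with $m\ge\nu$ rules and three-valued attributes, such that:*

- *if the formula is satisfiable, then always $\sigma(R)\le q$;*
- *otherwise $\sigma(R)>m^{(q-2)/(q+C)}$ with probability $1-o(1)$.*

*Sketch of proof.* The helpers represent locally correct answers to tests on the formula. Each answer excludes some items, and each pair of items is assigned one test. We arrange that a large feasible set must answer every test without excluding a substantial part of itself. If the formula is unsatisfiable, the answers contradict one another so often that they exclude almost every item. If it is satisfiable, $q-1$ consistent systems of answers cover all items, and one more SUF covers the helpers. The full proof is in the Appendix.

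Let $\theta(q)$ be the infimum of the exponents $\theta$ for which some randomized polynomial-time algorithm, given any $R$ with $\sigma(R)\le q$, finds a SUF-cover of size $O(m^\theta)$ with probability at least $2/3$.

**Corollary 7.** *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for every $q\ge3$,*
$$\frac{q-2}{q+C}\ \le\ \theta(q)\ \le\ 1-\frac1{2q-1}.$$
*In particular, $\theta(3)>0$ and $1-\theta(q)=\Theta(1/q)$.*

*Proof.* The upper bound is Proposition 2. For the lower bound, run the algorithm on the output of the reduction, and accept if it returns a SUF-cover of size at most $m^{(q-2)/(q+C)}$. This can be checked in polynomial time. An algorithm that guarantees such covers would thus decide satisfiability with bounded error. □

**Remark 1.** The lower bound applies to the greedy algorithm of [4], run on polynomially many orderings chosen by any efficient method. An optimal ordering always exists [4, Corollary 7], but under our assumption one cannot efficiently find an ordering that is even close to optimal in the worst case.

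**Remark 2.** The reduction uses many classes. If $q$-colorable graphs on at most $m$ vertices can be efficiently colored with $g(m)$ colors, then treating each class separately, as in Section 4.1, gives a cover of size $\ell\,g(m)$. So Proposition 6 with a bounded number of classes would imply a polynomial lower bound for graph coloring.

## 5. Interpolation of a dataset

The *minimal SUF interpolation problem* of [4] asks for the fewest SUFs whose maximum fits a monotonic dataset. With two classes, one SUF per positive observation is enough. This trivial solution cannot be substantially improved in the worst case.

**Proposition 8.** *Fix $\varepsilon>0$, and consider monotonic datasets with $m$ observations, two classes and any number of three-valued attributes. It is NP-hard to distinguish those interpolated by one SUF from those that require at least $m-m^\varepsilon$ SUFs.*

*Proof.* A two-class SUF has the form $S(\mathbf x)=\mu(\{i\mid x_i\ge t_i\})$ with $\mathbf t\in\{1,2\}^n$. Say that $\mathbf t$ *separates* $\mathbf x$ from $\mathbf x'$ if $x_i'<t_i\le x_i$ for some $i$. This is necessary for $S(\mathbf x)>S(\mathbf x')$. Conversely, suppose that both classes occur and that $\mathbf t$ separates every positive observation from every negative one. Then one SUF interpolates the data: put $\mu(I)=1$ exactly when $I\supseteq\{i\mid x_i\ge t_i\}$ for some positive $\mathbf x$.

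We reduce from 2-colorability of a hypergraph $(Y,E)$ with nonempty edges, which is NP-complete [15]. On the attributes $Y\cup\{*\}$, define the patterns
$$\mathbf p^1=(1,\dots,1;\,2),\qquad \mathbf p^2=(2,\dots,2;\,0).$$
For $e\in E$ and $j\in\{1,2\}$, obtain $\mathbf n^{e,j}$ from $\mathbf p^j$ by lowering the coordinates in $e$ by one. Then $\mathbf t$ separates $\mathbf p^j$ from $\mathbf n^{e,j}$ exactly when $t_y=j$ for some $y\in e$. It always separates $\mathbf p^j$ from $\mathbf n^{e,3-j}$, because some coordinate is 2 in the first and 0 in the second. So $\mathbf t$ separates both patterns from all the $\mathbf n^{e,j}$ exactly when it properly 2-colors $Y$.

Take $d=\lceil(2/\varepsilon)\log|E|\rceil$ copies of the attributes. The positive observations are the $2^d$ concatenations of the patterns $\mathbf p^1,\mathbf p^2$. The $2d|E|$ negative observations equal some $\mathbf n^{e,j}$ on one copy and 2 everywhere else. The dataset has polynomial size. It is monotonic, since no positive observation lies below a negative one.

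If the hypergraph is 2-colorable, use the coloring on every copy, and one SUF suffices. Suppose that it is not. Two distinct positive observations carry different patterns on some copy, so no SUF accepts both while rejecting all negative observations. At least $2^d=m-2d|E|$ SUFs are then needed, and $2d|E|\le|E|^2\le m^\varepsilon$ for large $|E|$. □

## 6. Conclusion

A rule set can have a very short expression by SUFs that is out of reach of efficient algorithms. With unrestricted numbers of attributes and classes, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the existence of a cover of size $q\ge3$ allows a saving of a factor $m^{\Theta(1/q)}$ over one SUF per rule, and no more. For interpolation, even the existence of a single fitting SUF gives almost no saving unless $\mathrm P=\mathrm{NP}$. These are worst-case statements, and they do not determine how good the covers computed in [4] on empirical data are.

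We have not determined the constant in $1-\theta(q)=\Theta(1/q)$. For $q=2$, a gap remains between the constant lower bounds of Proposition 5 and the upper bound $O(m^{2/3})$.

## Appendix

### 1. Overview of related results

The closest complexity result for SUFs is due to Couceiro, Maróti, Waldhauser and Zádori [6]. They show that a lattice-valued form of interpolation by a single function is NP-complete from four attributes on. For two-class noncompensatory sorting, NP-hardness and the pairwise separation criterion used in Section 5 appear in [2]. These results concern one model, and give no gap of the kind in Proposition 8.

For 3-colorable graphs, recent preprints show NP-hardness of coloring with any constant number of colors [11, 16], while $O(m^{0.1537})$ colors can be achieved on $m$ vertices [7]. For 2-colorable hypergraphs, hardness is known for $2^{(\log m)^{\Omega(1)}}$ colors under quasi-polynomial reductions [14]. These lower bounds are all of size $m^{o(1)}$.

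Algorithm 1 adapts Wigderson's recursion [18] and its hypergraph version [1], and Lemma 3(b) is the deletion argument of [17]. The proof of Proposition 6 borrows amplification by random sampling from Zuckerman [19], the use of several valid proofs to obtain a coloring from Feige and Kilian [12], and the long code from [3]. The decoding of short lists by a random choice is standard.

### 2. Proof of Proposition 1

For $1\le d\le\ell$, define $\mathbf t^d\in\mathbf X$ by
$$t_i^d=\min\{\alpha_i^w\mid w\in P,\ \delta^w\ge d,\ i\in A^w\},\qquad\min\emptyset=\top.$$
For $d=\delta^u$, we have $B(a,u)\cap P=\emptyset$ exactly when $\boldsymbol\alpha^a\le\mathbf t^d$. Hence condition 3 says that
$$f_R(\mathbf t^d\wedge\boldsymbol\alpha^v)\ge d \tag{2}$$
whenever $v\in P$ and $d\le\delta^v$ is the class of a rule of $P$. Raising $d$ to the nearest such class does not change $\mathbf t^d$. So condition 3 is equivalent to (2) for all $v\in P$ and all $1\le d\le\delta^v$. For these values, $\mathbf t^d\wedge\boldsymbol\alpha^v$ equals $\mathbf t^d$ on $A^v$ and 0 elsewhere.

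*Condition 1 implies condition 2.* Take $S=\mathbb{SUF}(P)$.

*Condition 2 implies condition 3.* Let $S$ be given by $\mu$ and $\varphi$, and let $v\in P$. Since $S(\boldsymbol\alpha^v)\ge\delta^v$, there is a set $F$ with $\mu(F)\ge\delta^v$ and $\varphi_i(\alpha_i^v)\ge\delta^v$ for all $i\in F$. As $\varphi_i(0)=0$, we have $F\subseteq A^v$. Let $\mathbf x$ equal $\boldsymbol\alpha^v$ on $F$ and 0 elsewhere. Then $f_R(\mathbf x)\ge S(\mathbf x)\ge\delta^v$, so non-redundancy forces $F=A^v$.

This holds for every $v\in P$, so $\varphi_i(t_i^d)\ge d$ for all $i$ and $d$. For $d\le\delta^v$ we obtain $f_R(\mathbf t^d\wedge\boldsymbol\alpha^v)\ge S(\mathbf t^d\wedge\boldsymbol\alpha^v)\ge d$.

*Condition 3 implies condition 1.* In $\mathbb{SUF}(P)$, we have $\varphi_i(x_i)\ge d$ exactly when $x_i\ge t_i^d$. Suppose that $\mathbb{SUF}(P)(\mathbf x)\ge d\ge1$. Then $I=\{i\mid x_i\ge t_i^d\}$ satisfies $\mu(I)\ge d$.

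If $P$ has no rule of class at least $d$, then $I=[n]$ and $\mathbf x=(\top,\dots,\top)$, so $f_R(\mathbf x)=\ell$. Otherwise $I\supseteq A^v$ for some $v\in P$ with $\delta^v\ge d$. Then $\mathbf x\ge\mathbf t^d\wedge\boldsymbol\alpha^v$, and (2) gives $f_R(\mathbf x)\ge d$. □

### 3. Proof of Proposition 6

We use the following theorem of Dinur, Fischer, Kindler, Raz and Safra [8]. It is the case $\varepsilon=1/2$ of [9, Theorem 1.5], stated in terms of constraints.

**Theorem.** *There are positive integer constants $c,k$ such that a formula of length $\nu$ can be transformed in polynomial time into a list $\Gamma$ of constraints with the following properties, where $\eta=2^{-\sqrt{\log\nu}}$.*

- *We have $|\Gamma|\le\nu^c$. Each constraint involves at most $k$ variables, which range over an alphabet of size at most $\eta^{-c}$.*
- *If the formula is satisfiable, some assignment satisfies every constraint.*
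- *Otherwise no assignment satisfies more than $\eta|\Gamma|$ constraints.*

By repeating the list and enlarging $c$, we may assume that $|\Gamma|\ge\nu$. We also need a sampling bound.

**Lemma 9.** *Consider at most $2^N$ events, each of probability at most $\pi$, and draw $M\le N/\pi$ independent points. With probability at least $1-2^{-5N}$, every event contains fewer than $6N$ of the points.*

*Proof.* A given event contains $6N$ or more points with probability at most $\binom M{6N}\pi^{6N}\le(\mathrm e/6)^{6N}\le2^{-6N}$. Sum over the events. □

Put $p=q-1\ge2$, and let $\nu$ be large in terms of $q$. All random choices below are uniform and independent. They can be simulated with fair coins up to a negligible error.

**Step 1: blocks.** Let $D=\lceil2\sqrt{\log\nu}\,\rceil$, so that $\eta^{D/2}\le1/\nu$ and $\eta^{-D}\le\nu^3$. Draw $\nu|\Gamma|$ *blocks*, each a sequence of $D$ random constraints. Different draws count as different blocks. By Lemma 9, the following holds with probability $1-o(1)$.

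> (A) For every $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\le\sqrt\eta\,|\Gamma|$, at most a fraction $6/\nu$ of the blocks lie entirely in $\Gamma'$.

The variables of a block have at most $\eta^{-ckD}\le\nu^{3ck}$ assignments.

**Step 2: tests, answers and probes.** A *test* is a nonempty set $T$ of at most $k+1$ blocks. An *answer* to $T$ is a triple $(T,\psi,j)$, where $j\in[p]$ and $\psi$ is an assignment to the variables of $T$ that satisfies all the constraints in $T$.

There are at most $\nu^{(c+1)(k+1)}$ tests, and each has at most $p\,\nu^{3ck(k+1)}$ answers. As $p\le\nu$, the numbers of tests and of answers are at most
$$N=\nu^\kappa,$$
for a positive integer $\kappa$ that does not depend on $q$.

If some test has no answer, the formula is unsatisfiable. We then output the rule set of Example 2 for the complete graph on $\nu$ vertices, which has $\sigma(R)=m$. From now on, every test has an answer.

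A *strategy* selects one answer to each test. There are at most $2^N$ strategies.

A *probe* is a pair $(\beta,\lambda)$, where $\beta$ is a block and $\lambda$ maps the assignments to the variables of $\beta$ into $[p]$. A random probe, obtained by choosing $\beta$ and then $\lambda$, can be generated in polynomial time. The answer $(T,\psi,j)$ *hits* this probe if
$$\beta\in T\quad\text{and}\quad\lambda(\psi|_\beta)=j.$$
A strategy hits a probe if one of its answers does, and *misses* it otherwise.

*Claim 1. If the formula is satisfiable, there are $p$ strategies such that each probe is hit by exactly one of them.*

Let $\psi$ satisfy all of $\Gamma$, and let strategy $j$ answer each test $T$ by $(T,\psi|_T,j)$. It hits $(\beta,\lambda)$ exactly when $j=\lambda(\psi|_\beta)$.

*Claim 2. If the formula is unsatisfiable and (A) holds, every strategy misses a random probe with probability at most $7/\nu$.*

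Let the strategy select the answers $(T,\psi_T,j_T)$. For each block $\beta$, consider the nonempty set
$$\Lambda_\beta=\{\psi_T|_\beta\mid T\ni\beta\}.$$
Put $s=p\ln\nu$, and call $\beta$ *short* if $|\Lambda_\beta|\le s$. Let $\Gamma'$ consist of the constraints that occur in short blocks.

For each variable $y$ of $\Gamma'$, fix a short block $\beta_y$ in which it occurs. Independently for each $y$, choose a random member of $\Lambda_{\beta_y}$ and give $y$ its value in that member. Assign the remaining variables arbitrarily.

Take a constraint of $\Gamma'$. A short block containing it, together with the blocks $\beta_y$ of its variables, forms a test $T$. The assignment $\psi_T$ satisfies the constraint, and $\psi_T|_{\beta_y}\in\Lambda_{\beta_y}$ for each of its variables $y$. So the random assignment satisfies the constraint with probability at least $s^{-k}$. Taking expectations gives $s^{-k}|\Gamma'|\le\eta|\Gamma|$. For large $\nu$ we have $s^k\le\eta^{-1/2}$, and hence $|\Gamma'|\le\sqrt\eta\,|\Gamma|$. By (A), a random block is short with probability at most $6/\nu$.

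Now let $\beta$ be a block that is not short. For the strategy to miss $(\beta,\lambda)$, the map $\lambda$ must avoid a prescribed value at each of more than $s$ distinct arguments. This has probability at most $(1-1/p)^s\le1/\nu$. Claim 2 follows.

**Step 3: items.** Let $M$ be the largest power of two not exceeding $N(\nu/7)^{p-1}$, and let $V=[M]$. Attach $p-1$ random probes to each item of $V$. An answer or a strategy *hits* an item if it hits one of its probes, and *misses* it otherwise.

In the satisfiable case, each item is hit by at most $p-1$ of the strategies of Claim 1. So every item is missed by at least one of them.

In the unsatisfiable case, given (A), a strategy misses an item with probability at most $(7/\nu)^{p-1}$. By Lemma 9, the following holds with probability $1-o(1)$.

> (B) Every strategy misses fewer than $6N$ items.

**Step 4: a test for each pair.** For all items $u<v$, draw a random test $\tau(u,v)$. Put $b=3N\log M$, and consider the following property.

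> (C) If $U_1,U_2\subseteq V$ have size $b$ and $\max U_1<\min U_2$, then every test equals $\tau(u,v)$ for some $u\in U_1$ and $v\in U_2$.

It fails with probability at most $M^{2b}N\exp(-b^2/N)\le NM^{-b}=o(1)$.

**Step 5: the rule set.** The *dyadic intervals* are $V$ and the intervals obtained from it by repeated halving. For $u<v$, let $I(u,v)$ be the largest dyadic interval that contains $u$ but not $v$. All its elements are smaller than $v$.

The helpers are the triples $h=(u,I,g)$, where $u\in V$, $I\neq V$ is a dyadic interval containing $u$, and $g$ is an answer. Define
$$\delta^v=v,\qquad \delta^{(u,I,g)}=u,$$
$$K_{(u,I,g)}=\{w\in V\mid w<u\}\ \cup\ \{w\in I\mid g\text{ hits }w\},$$
$$H_v=\{(u,I(u,v),g)\mid u<v,\ g\text{ is an answer to }\tau(u,v)\}.$$
Condition (1) holds. Let $R$ be the resulting rule set of Section 4.2. It is constructed in polynomial time, and
$$\nu\le M\le m\le M+MN\log M. \tag{3}$$

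**The satisfiable case.** Let $P_j$ be the set of items missed by strategy $j$ of Claim 1. For $u<v$ in $P_j$, let $g$ be the answer of that strategy to $\tau(u,v)$, and put $h=(u,I(u,v),g)\in H_v$. Then $\delta^h=\delta^u$, and every element of $B(h,u)$ is hit by $g$. Hence $B(h,u)\cap P_j=\emptyset$, and $P_j$ is feasible by Lemma 4. So $P_1,\dots,P_p,H$ is a SUF-cover of size $q$, whatever the random choices were.

**The unsatisfiable case.** Assume (B) and (C), and let $P\subseteq V$ be feasible.

*Claim 3. No dyadic interval has at least $b+6N$ elements of $P$ in each of its halves.*

Suppose otherwise, and let $I$ and $I'$ be the lower and upper halves. Let $U_1$ consist of the $b$ smallest elements of $P\cap I$. Let $Q=(P\cap I)\setminus U_1$, so that $|Q|\ge6N$. Choose $U_2\subseteq P\cap I'$ of size $b$.

Fix a test $T$. By (C), there are $u\in U_1$ and $v\in U_2$ with $\tau(u,v)=T$. Note that $I(u,v)=I$. Since $Q$ lies strictly between $u$ and $v$, we have $u+1<v$. So $H_v$ contains a helper with first component $u+1$, which shows that $u\in K(v)$.

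Lemma 4 now gives $h=(u',I(u',v),g)\in H_v$ with $u'\ge u$ and $B(h,u)\cap P=\emptyset$. If $u'>u$, then $u\in B(h,u)$, which is impossible. Thus $u'=u$, and $g$ is an answer to $T$. An element of $Q$ hit by $g$ would belong to $B(h,u)$, so $g$ misses all of $Q$.

Choosing such an answer for every test gives a strategy that misses at least $6N$ items. This contradicts (B) and proves Claim 3.

Start from $V$, and repeatedly discard the half that contains fewer elements of $P$, breaking ties arbitrarily. Each of the $\log M$ steps discards at most $b+6N-1$ elements of $P$, and at most one element remains. Hence
$$|P|\le(b+6N)\log M\le9N\log^2M.$$
The items in any feasible subset of $R$ form a feasible set, and $M=\Theta(\nu^{\kappa+q-2})$ for fixed $q$. Together with (3), this gives
$$\sigma(R)\ge\frac{M}{9N\log^2M}=\nu^{\,q-2-o(1)},\qquad m\le\nu^{\,q-2+2\kappa+o(1)}.$$
Taking $C=2\kappa$, we obtain $\sigma(R)>m^{(q-2)/(q+C)}$ for all large $\nu$. □
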